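\documentclass{article}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\cC{{\mathcal C}}
\def\cH{{\mathcal H}}
\def\cK{{\mathcal K}}
\def\cX{{\mathcal X}}
\def\cY{{\mathcal Y}}
\newcommand{\hq}{\widehat q}
\DeclareMathOperator{\MacroCov}{MacroCov}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{A short proof of the macro-coverage guarantee\\ for label-weighted conformal prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Macro-coverage evaluates a prediction set by averaging its coverage over classes, or groups of classes, with weights chosen by the user. Bhattacharyya, Ding, and Barber showed that label-weighted conformal prediction attains any target level of macro-coverage, up to the largest weight carried by a single calibration point. Their proof swaps ghost samples into the calibration set, controls the resulting change in the quantile through total variation distance, and treats unobserved groups by a separate reduction. We give a one-paragraph proof of the full theorem that needs none of these steps. The threshold is the score of one calibration point, the pivot, and it does not move if a point ranked before the pivot is sent to $-\infty$. All such points can therefore be counted as covered test points, and only the weight of the pivot is lost. The same argument replaces the largest weight in the guarantee by the expected weight of the pivot, and its mirror image gives an upper bound on coverage.
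\end{abstract}

\section{Introduction}

Split conformal prediction turns a fitted classifier into a prediction set $\cC:\cX\to2^{\cY}$ by keeping the labels whose score is at most a threshold computed on calibration data \citep{papadopoulos2002,vovk2005}. Its usual guarantee, $\P(Y\in\cC(X))\geq1-\alpha$, counts each class in proportion to its frequency and so says little about rare classes. For long-tailed problems, \citet{ding2026} proposed to measure instead the \emph{macro-coverage}
\[
\MacroCov(\cC):=\frac1{|\cY|}\sum_{y\in\cY}\P(Y\in\cC(X)\mid Y=y).
\]

\citet{bhattacharyya2026} showed how to control this quantity, and any weighted average of coverages over groups of classes, in finite samples. Their method, \emph{label-weighted conformal prediction}, splits the weight of each group equally among its calibration points and thresholds at the weighted $1-\alpha$ quantile of the scores. Their main theorem says that the macro-coverage is then at least $1-\alpha-\Delta$, where $\Delta$ is the largest weight given to a calibration point. The usual uniform-rank argument does not prove this, because scores from different groups have different distributions and different weights.

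\paragraph{Our contribution.}
We give a simpler proof of this theorem in its full generality, allowing tied scores, groups with no calibration points, and weights that depend on the observed group memberships. The existing proof replaces a calibration score by a fresh random one, and must then bound how far the threshold can move. We replace the score by the constant $-\infty$, and count only those points for which the threshold \emph{does not move at all}. No perturbation bound is needed, and the only probabilistic tool is the identity $\P(S\leq q)=\E[F(q)]$ for a variable $S$ that has distribution function $F$ and is independent of $q$. The proof also explains the correction $\Delta$: it pays for the one calibration point whose score is the threshold.

\subsection{Related work}

The proof in \citet[Appendix~A]{bhattacharyya2026} adapts that of \citet[Theorem~4.1]{bhattacharyya2024}, who consider groups defined by features. This is the only earlier argument for the result that we know of. It has four steps:
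(i) draw a ghost sample from each group and use exchangeability to swap it with each calibration point of that group;
(ii) bound the total variation distance between the original and swapped empirical distributions, and deduce that every swapped quantile is at least the original quantile at the lower level $1-\alpha-\Delta$;
(iii) take a weighted average over the calibration points;
(iv) if some groups are unobserved, rescale the weights and the level to reduce to the case where all are observed.
We keep step (iii), and with it their idea of letting a calibration point stand in for a test point from its group. A single observation about a sorted list replaces (i) and (ii), and (iv) is not needed.

The device we use is borrowed from multiple testing. A well-known proof of false discovery rate control for the Benjamini--Hochberg procedure sets one p-value to zero. This makes the number of rejections independent of that p-value, and leaves it unchanged whenever the corresponding hypothesis was rejected. See \citet[second proof of Theorem~1]{wang2022} for an exposition, and \citet{ferreira2006} and \citet{ramdas2019} for arguments of this type. The fact that a quantile is unaffected by moving a point further away from it is also standard in conformal prediction, where it justifies placing the test score at $+\infty$ \citep{tibshirani2019}. Finally, our pivot plays the role of the interpolated points in the analysis of conformal quantile regression by \citet{gibbs2025}. Our contribution is to apply these ideas to the calibration points in the label-weighted setting. We do not use any result from these papers.

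\section{Method}

We recall the coverage criterion and the prediction set of \citet{bhattacharyya2026}, state their guarantee, and then record what else the new proof gives.

\emph{Setting.} The label space $\cY$ is finite, and $(X_1,Y_1),\dots,(X_{n+1},Y_{n+1})$ are independent copies of a pair $(X,Y)\in\cX\times\cY$. The first $n\geq1$ pairs are used for calibration and the last is the test point. We fix a level $\alpha\in[0,1]$ and a score function $s:\cX\times\cY\to\R$, and write $S_i:=s(X_i,Y_i)$.

\subsection{Generalized macro-coverage}

A map $g:\cY\to\cK$ divides the classes into groups. Each group is taken to have positive probability, so that conditioning on it makes sense. Write $G_i:=g(Y_i)$ and $\cH:=\sigma(G_1,\dots,G_n)$, and let $(w(k))_{k\in\cK}$ be nonnegative $\cH$-measurable weights that sum to one. The \emph{$(g,w)$ macro-coverage} of $\cC$ is
\[
\MacroCov_{g,w}(\cC\mid\cH):=\sum_{k\in\cK}w(k)\,\P\bigl(Y_{n+1}\in\cC(X_{n+1})\mid G_{n+1}=k,\cH\bigr).
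\]
Taking $g(y)=y$ and $w\equiv1/|\cY|$, and averaging over $\cH$, recovers the macro-coverage of the introduction. We denote the distribution function of the score within group $k$ by
\[
F_k(t):=\P\bigl(s(X,Y)\leq t\mid g(Y)=k\bigr),\qquad t\in[-\infty,\infty].
\]

\subsection{Label-weighted conformal prediction}

Let $N_k$ count the calibration points in group $k$, let $\cK_+:=\{k:N_k>0\}$, and give point $i\in[n]$ the weight $w_i:=w(G_i)/N_{G_i}$. The label-weighted prediction set is
\begin{equation}\label{eq:set}
\cC(x):=\{y\in\cY:s(x,y)\leq\hq\},
\qquad
\hq:=\inf\Bigl\{t\in\R:\sum_{i=1}^n w_i\mathbf 1\{S_i\leq t\}\geq1-\alpha\Bigr\},
\end{equation}
with $\inf\emptyset=\infty$. Equivalently, $\hq$ is the $1-\alpha$ quantile of $\sum_k w(k)P_k$, where $P_k$ is the empirical distribution of the scores in group $k$ if $N_k>0$, and $P_k=\delta_\infty$ otherwise.

\begin{theorem}[{\citealp[Theorem~1]{bhattacharyya2026}}]\label{thm:main}
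For the prediction set in \eqref{eq:set},
\[
\MacroCov_{g,w}(\cC\mid\cH)\geq1-\alpha-\Delta,
\qquad\text{where}\quad
\Delta:=\max_{k\in\cK_+}\frac{w(k)}{N_k}=\max_{i\in[n]}w_i.
\]
\end{theorem}

The complete proof is in Appendix~\ref{app:main}. It starts by listing the calibration points in increasing order of score, with ties broken by index. The \emph{pivot} $J$ is the point at which the running total of the weights first reaches $1-\alpha$. By sending $S_i$ to $-\infty$, we show that
\[
\text{coverage of the group of point $i$}\ \geq\ \P(\text{$i$ is listed before the pivot}\mid\cH).
\]
The theorem follows, because the points before the pivot have total weight at least $1-\alpha-w_J$.

Since $\Delta$ is fixed once we condition on $\cH$, it can be absorbed into the level. This gives the guarantee for Algorithm~1 of \citet{bhattacharyya2026}.

\begin{corollary}[{\citealp[Corollary~1]{bhattacharyya2026}}]
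Define $\cC$ by \eqref{eq:set} with $\alpha-\Delta$ in place of $\alpha$ when $\Delta\leq\alpha$, and by $\cC\equiv\cY$ otherwise. Then $\MacroCov_{g,w}(\cC\mid\cH)\geq1-\alpha$.
\end{corollary}

\subsection{Coverage bounds in terms of the pivot}

Our proof uses $w_J\leq\Delta$ only in its last line, so it gives a sharper lower bound with no extra work. Sending scores to $+\infty$ instead of $-\infty$ gives an upper bound. Neither is needed for Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:pivot}
On the event $0<1-\alpha\leq\sum_{i=1}^n w_i$, the prediction set in \eqref{eq:set} satisfies
\[
\MacroCov_{g,w}(\cC\mid\cH)\geq1-\alpha-\E[w_J\mid\cH].
\]
If every $F_k$ is continuous, then on the same event,
\[
\MacroCov_{g,w}(\cC\mid\cH)\leq1-\alpha+\E[w_J\mid\cH]+\sum_{k\notin\cK_+}w(k).
\]
\end{proposition}

We prove this in Appendix~\ref{app:pivot}. It shows that a heavily weighted point matters only to the extent that it is likely to be the pivot.

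\paragraph{Example.}
Take $\alpha<1$ and $K\geq2$ equally weighted groups that share one continuous score distribution. Suppose that one group has a single calibration point and the others have $m$ each, so that $\Delta=1/K$. The number $R$ of points listed before the lone point is uniform on $\{0,\dots,(K-1)m\}$. That point is the pivot exactly when $1-\alpha-1/K\leq R/(Km)<1-\alpha$, which holds for at most $m$ values of $R$. Hence
\[
\E[w_J\mid\cH]\leq\frac1{Km}+\frac1{K(K-1)}.
\]
For $K=20$ and $m=100$, this is less than $0.0032$, while $\Delta=0.05$.

\section{Discussion}

The weighted calibration scores are covered at rate at least $1-\alpha$ by construction. Theorem~\ref{thm:main} bounds how much of this in-sample coverage can be lost on new data, and our proof shows that it is enough to stop counting one point, the pivot. The proof also shows that the groups are only bookkeeping: the argument applies to a weighted quantile of any independent scores with fixed weights.

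\emph{Limitations and future work.}
The method and Theorem~\ref{thm:main} are due to \citet{bhattacharyya2026}, and we have not changed the prediction sets. The term $\E[w_J\mid\cH]$ depends on the unknown score distributions, so it cannot simply replace $\Delta$ in their algorithm. Moreover, \citet{bhattacharyya2024} show that a single small group can govern the loss of coverage in the worst case. It would be useful to have a valid correction that adapts to the weights of the points observed near the threshold.

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Condition on $\cH$ throughout. The weights are then constants, the scores $S_i\sim F_{G_i}$ are independent, and the coverage of group $k$ is $\E[F_k(\hq)]$. We may assume $0<1-\alpha\leq\sum_i w_i$, since otherwise the bound is vacuous or $\cC\equiv\cY$. List the calibration points by increasing score, breaking ties by index. Let $J$ be the point at which the running total of the weights first reaches $1-\alpha$, so that $\hq=S_J$, and let $B$ be the set of points listed before $J$. For each $i\in[n]$, let $\hq_i$ be the threshold in \eqref{eq:set} computed with $S_i$ replaced by $-\infty$. Then $\hq_i\leq\hq$, and $\hq_i$ is independent of $S_i$. If $i\in B$, the replacement only reorders the points before $J$, so $\hq_i=S_J\geq S_i$. These three facts give, in turn,
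\begin{equation}\label{eq:key}
\E[F_{G_i}(\hq)]\ \geq\ \E[F_{G_i}(\hq_i)]\ =\ \P(S_i\leq\hq_i)\ \geq\ \P(i\in B).
\end{equation}
The weights $w_i$ in an observed group $k$ sum to $w(k)$, and unobserved groups have nonnegative coverage, so
\[
\MacroCov_{g,w}(\cC\mid\cH)
\ \geq\ \sum_{i=1}^n w_i\,\E[F_{G_i}(\hq)]
\ \geq\ \E\Bigl[\sum_{i\in B}w_i\Bigr]
\ \geq\ 1-\alpha-\E[w_J]
\ \geq\ 1-\alpha-\Delta.\qedhere
\]
\end{proof}

\begin{remark}
The proof needs no more symmetry than the ghost-sample argument does. If $T$ is a test score from group $G_i$, then \eqref{eq:key} reads $\P(T\leq\hq)\geq\P(T\leq\hq_i)=\P(S_i\leq\hq_i)\geq\P(i\in B)$. Because $\hq_i$ is a function of $(S_j)_{j\neq i}$, this holds even without independence, provided that $(T,(S_j)_{j\neq i})$ and $(S_i,(S_j)_{j\neq i})$ have the same distribution given $\cH$.
\end{remark}

\section{Proof of Proposition~\ref{prop:pivot}}\label{app:pivot}

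\begin{proof}
We keep the conditioning and notation of Appendix~\ref{app:main}, whose last display contains the lower bound.

For the upper bound, let $\hq_i^{\,+}$ be the threshold computed with $S_i$ replaced by $+\infty$. Then $\hq_i^{\,+}\geq\hq$, and $\hq_i^{\,+}$ is independent of $S_i$. If $S_i>\hq$, the replacement only reorders the points after $J$, so $\hq_i^{\,+}=\hq<S_i$. Therefore
\[
\E[F_{G_i}(\hq)]\ \leq\ \E[F_{G_i}(\hq_i^{\,+})]\ =\ \P(S_i\leq\hq_i^{\,+})\ \leq\ \P(S_i\leq\hq).
\]
When every $F_k$ is continuous, the scores are almost surely distinct, so $\{i:S_i\leq\hq\}=B\cup\{J\}$. By the definition of $J$, we have $\sum_{i\in B}w_i<1-\alpha$. The observed groups therefore contribute
\[
\sum_{i=1}^n w_i\,\E[F_{G_i}(\hq)]\ \leq\ \E\Bigl[\sum_{i\in B}w_i+w_J\Bigr]\ \leq\ 1-\alpha+\E[w_J]
\]
to the macro-coverage, and each unobserved group $k$ contributes at most $w(k)$.
\end{proof}

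\end{document}
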